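# Rate-optimal overidentification testing across many IV regressions with weak instruments and heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrument validity is often judged by running an overidentification test in many countries or sites and counting rejections. We study this joint testing problem for $N\to\infty$ independent linear IV regressions, each with its own coefficients, first stage and heteroskedasticity. We assume fixed dimensions, i.i.d. sampling within regressions and bounded moments of high order. With weak instruments, every monotone combination of Kleibergen-Paap statistics calibrated to the usual $\chi^2$ law misses some fixed violations, even in the homoskedastic limit. We construct a leave-out $J$-statistic whose null mean is exactly zero at every instrument strength. The pooled test has correct asymptotic size with as few as $2k_x+2$ observations per regression, where $k_x$ is the number of regressors. With fewer, no test is uniformly consistent. We find the detection boundary as a function of instrument strength, and the test attains it without knowing the strength. The detectable mean squared violation ranges from $N^{-1/2}$, when concentration is bounded away from zero, to $N^{-1/(2k_x+2)}$, when it is unrestricted.

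## 1 Introduction

The exogeneity of a set of instruments is rarely assessed only once. The same specification is estimated country by country or site by site, each time with different coefficients and its own Sargan (1958) or Hansen (1982) test. The question of interest is whether the overidentifying restrictions hold throughout.

Lane and Windmeijer (2025) face this question for the elasticity of intertemporal substitution. They derive the limits of Hansen's $J$-test and the Kleibergen and Paap (2006) test, $KP$, under heteroskedastic weak instruments. Their simulations show that $J$ can over-reject severely, while $KP$ under-rejects when instruments are very weak. In the eleven countries of Yogo (2004), $J$ rejects six times in one normalisation and $KP$ rejects once. They observe that one rejection in eleven is consistent with chance, and they doubt that invalid instruments explain the dispersion of published estimates.

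Such a comparison needs the null rejection rate of each test, which depends on parameters that cannot be consistently estimated. Errors in that rate accumulate across regressions. An oversized test eventually rejects a correct model, and a conservative test can conceal a violation present in every country. This is an incidental parameter problem (Neyman and Scott, 1948) in which the incidental parameters need not be identified.

In this paper we solve the joint testing problem for many independent regressions, under i.i.d. sampling within each and a uniform moment bound. We construct a leave-out $J$-statistic with null mean exactly zero and with moments bounded uniformly in instrument strength. Its studentised sum has correct asymptotic size, with no condition linking the number of regressions $N$ to their sample sizes.

Our main result describes what can be detected. Let $\mu_1,\dots,\mu_{k_x}$ be lower bounds on instrument strength in each direction, and let $\rho^2$ be the mean squared violation. Section 2 defines both on the usual $\sqrt n$ scale. The pooled test is uniformly consistent if

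$$
\sqrt N\,\rho^2\prod_{j=1}^{k_x}\min\{1,\mu_j^2+\rho^2\}\to\infty .
$$

If this quantity tends to zero, no valid test has non-trivial worst-case power, provided $\mu_1^2$ is at most a small multiple of the sample sizes. Bounded concentration therefore costs nothing in rate as long as it stays away from zero. Below that level, the costs of the weak directions multiply.

Earlier work mostly concerns a single regression. The LIML statistic is bounded by $\chi^2(k_z-k_x)$, with $k_z$ the number of instruments, under homoskedasticity (Guggenberger et al., 2012). A modified statistic satisfies the same bound under Kronecker covariance (Guggenberger, Kleibergen and Mavroeidis, 2024). In general, the continuously updated statistic is bounded by $\chi^2(k_z)$; see Moreira, Newey and Sharifvaghefi (2026). These bounds control size but do not centre the statistic.

Stacking the regressions gives a model with many instruments, as in Newey and Windmeijer (2009), Anatolyev and Gospodinov (2011) and Chao et al. (2014). Their tests rely on consistent estimation of a fixed number of coefficients. Here there are $Nk_x$ coefficients, and none need be estimable.

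Several of our tools are established. Eliminating incidental parameters with exactly centred functions is the principle of functional differencing (Bonhomme, 2012). Leave-out and differential constructions of such functions go back to Hoeffding (1977) and Wijsman (1958), respectively. Sturma, Drton and Leung (2022) use U-statistics to test singular polynomial constraints in one sample. McCormack (2025) links polynomial degree to the smallest multinomial sample that admits a non-trivial unbiased test, which is the closest antecedent of our threshold $2k_x+2$. Our lower bound develops moment matching (Lepski, Nemirovski and Spokoiny, 1999), using the shift of a polynomial's constant term as in Acharya et al. (2017). To our knowledge, the pooled test and the detection boundary are new.

Section 2 presents the model and the statistics. Section 3 gives the results on size, power and optimality, with an extension to time series. Section 4 concludes, and all proofs are in the Appendix.

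## 2 Linear IV models and test statistics

For units $g=1,\dots,N$, consider

$$
y_{gi}=x_{gi}'\beta_g+u_{gi},\qquad x_{gi}=\Pi_g'z_{gi}+v_{gi},\qquad i=1,\dots,n_g,
$$

with $k_x$ regressors and $k_z$ instruments. An intercept or other exogenous regressor is listed in both $x_{gi}$ and $z_{gi}$. Sample sizes and distributions may change with $N$. The null hypothesis is

$$
\mathbb H_0:\ \text{for every } g \text{ there is a }\beta_g\text{ with }\mathbb E[z_{gi}u_{gi}]=0 .
$$

Write $w_{gi}=(y_{gi},x_{gi}')'$ and $D_{gi}=z_{gi}w_{gi}'$, and set

$$
p=k_x+1,\qquad q=2p,\qquad \nu=k_z-k_x .
$$

We drop $g$ when discussing one unit. Matrices are identified with their vectorisations where convenient. The Frobenius norm is $\|\cdot\|$, and $s_1(A)\ge\dots\ge s_p(A)$ are the singular values of $A$.

**Assumption 2.1.** The dimensions $k_z>k_x\ge1$ do not change with $N$.

**Assumption 2.2.** Units are independent. Within a unit the observations are i.i.d., and $n_g\ge q$.

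**Assumption 2.3.** For $\kappa=16q+8$ and a constant $\Gamma\ge16k_zp$, we have $\mathbb E\|D_{gi}-\mathbb ED_{gi}\|^\kappa\le\Gamma^{\kappa/2}$. If $n_g=q$, then also $\|\mathbb ED_{gi}\|\le\Gamma$.

Beyond this moment bound, endogeneity and heteroskedasticity are unrestricted. The matrix $\Pi_g$ may have any rank, and $\Omega_g=\operatorname{Var}(\operatorname{vec}D_{gi})$ may be singular. We have not tried to minimise $\kappa$.

### 2.1 Relation to rank tests

As in Windmeijer (2018), we treat overidentification as a rank restriction. Define

$$
M_g=\sqrt{n_g}\,\mathbb E[z_{gi}w_{gi}'],\qquad
d_g=s_p(M_g)=\inf_b\frac{\sqrt{n_g}\,\|\mathbb E[z_{gi}(y_{gi}-x_{gi}'b)]\|}{(1+\|b\|^2)^{1/2}} .
$$

The *violation* $d_g$ is the distance from $M_g$ to the matrices allowed by the null.

The remaining singular values measure *instrument strength*. They are at least as large as the corresponding singular values of $\sqrt{n_g}\,\mathbb E[z_{gi}x_{gi}']$. Under the null they exceed them by a factor of at most $(1+\|\beta_g\|^2)^{1/2}$. Their squares thus act as concentration parameters that do not depend on which variable is placed on the left-hand side.

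### 2.2 Combining existing tests

Under homoskedastic weak-instrument asymptotics (Staiger and Stock, 1997) with standardised variables, the limit of $KP$ is

$$
KP^*=s_p(M+\Psi)^2,
$$

where $\Psi$ has independent standard normal entries. Call a rule *monotone* if its rejection probability is non-decreasing in each of $KP_1^*,\dots,KP_N^*$. Counting rejections, summing the statistics, Fisher's combination and Bonferroni's rule are all monotone.

**Proposition 2.4.** *In this limit model, with independent units:*

*(a) There is an $\epsilon>0$, not depending on $N$, with the following property. Any monotone rule of level $\alpha$ for independent $\chi^2(\nu)$ statistics has power at most $\alpha$ whenever $\max_g\|M_g\|\le\epsilon$.*

*(b) Let $k_x=1$, $k_z=4$ and $M_g'M_g=d^2I_2$ for all $g$, with fixed $d^2<3\pi/4-1\approx1.356$. The test comparing $\sum_gKP_g^*$ with a $\chi^2(3N)$ critical value has power tending to zero.*

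The difficulty is that $KP^*$ is shifted downwards by an unknown amount, which can outweigh the violation.

### 2.3 Test statistics

Let $\hat M=n^{-1/2}\sum_iD_i$, and let $\hat M_X$ hold its last $k_x$ columns. With moment variance estimate $\hat\Sigma$, the $J$-statistic is

$$
J=\frac{\det(\hat M'\hat\Sigma^{-1}\hat M)}{\det(\hat M_X'\hat\Sigma^{-1}\hat M_X)} .
$$

The numerator is a polynomial of degree $q$ in $\hat M$. Evaluated at $M$, it vanishes under the null for every weight matrix. We estimate this polynomial without bias from $q$ observations, and use the others for the weight matrix and a smoothed denominator.

Fix constants $\tau>0$ and $\gamma\ge1$. For a $k_z\times p$ matrix $Y$ and a symmetric matrix $\Omega$ with $k_z\times k_z$ blocks $\Omega_{ab}$, let

$$
B(Y)=\frac{(Y'Y+\tau I_p)^{-1}}{\operatorname{tr}(Y'Y+\tau I_p)^{-1}},\qquad
\Sigma_0=\sum_{a,b=1}^pB_{ab}(Y)\,\Omega_{ab},\qquad
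\Sigma(Y,\Omega)=\zeta\Sigma_0+(1-\zeta)I_{k_z}.
$$

Here $\zeta=\zeta(\Sigma_0,\Omega)\in[0,1]$ is a smooth cutoff that depends only on eigenvalues. It has compact support on which $\Sigma_0$ is positive definite. It equals one when the eigenvalues of $\Sigma_0$ lie in $[1/\gamma,\gamma]$ and those of $\Omega$ lie in $[0,\gamma]$. Writing adj for the adjugate, define

$$
h(Y,\Omega)=\operatorname{tr}\operatorname{adj}(Y'\Sigma^{-1}Y+\tau I_p),\qquad
Q(A;Y,\Omega)=\frac{\det(A'\Sigma^{-1}A)}{h(Y,\Omega)} .
$$

Let $S=(i_1,\dots,i_q)$ be a tuple of distinct observations. Let $\hat M_S$ be $\sqrt n$ times the mean of the $D_i$ outside $S$, and let $\hat\Omega_S$ be their sample covariance with divisor $n-q$. Both are set to zero if $n=q$. Let $A_S$ have $a$th column $\sqrt n\,z_{i_a}w_{i_a,a}$, and define $\tilde A_S$ in the same way from $i_{p+1},\dots,i_q$. The *leave-out $J$-statistic* is

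$$
JL=\frac{(n-q)!}{n!}\sum_S\frac{\det\{A_S'\,\Sigma(\hat M_S,\hat\Omega_S)^{-1}\tilde A_S\}}{h(\hat M_S,\hat\Omega_S)} .\tag{2.1}
$$

With one regressor and $a_{ij}=z_i'\Sigma^{-1}z_j$, the summand for $S=(i,j,k,l)$ is

$$
\frac{n^2\,y_ix_jy_kx_l\,(a_{ik}a_{jl}-a_{il}a_{jk})}{\operatorname{tr}(\hat M_S'\Sigma^{-1}\hat M_S)+2\tau}.
$$

Like $KP$, the statistic is unchanged when $y$ is interchanged with a regressor. The *pooled statistic* is

$$
PJ=\frac{\sum_gJL_g}{\big(N^{2/3}+\sum_g\min\{JL_g^2,\sqrt N\}\big)^{1/2}} .\tag{2.2}
$$

For $\alpha\in(0,1/2)$, the test rejects when $PJ>c_\alpha=\Phi^{-1}(1-\alpha)$. The truncation stops a few large violations from inflating the denominator. The term $N^{2/3}$ guards against degenerate variances.

## 3 Size and power under heteroskedastic weak instruments

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the dimensions, $\Gamma$, $\tau$, $\zeta$ and, where relevant, the order of a derivative. Put $\omega(Y)=\prod_{j\le k_x}\{1+s_j(Y)\}$.

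**Lemma 3.1.** *Let Assumption 2.1 hold. Then:*

*(a) $c\det(A'A)/\omega(Y)^2\le Q(A;Y,\Omega)\le C\det(A'A)/\omega(Y)^2$.*

*(b) $Q$ and each of its partial derivatives are bounded in absolute value by*
$$
C\{1+s_p(A)\}^2(1+\|A-Y\|)^{2k_x}.
$$
*If at least one derivative is taken in $A$, then $\{1+s_p(A)\}^2$ can be replaced by $1+s_p(A)$.*

The large singular values do not appear in (b). This puts strongly and weakly identified units on a common scale.

Next, let $e_i=\operatorname{vec}(D_i-\hat M/\sqrt n)$, $\hat\Omega=n^{-1}\sum_ie_ie_i'$ and $\hat m=n^{-1}\sum_i(1+\|e_i\|)^{4q}$. Define

$$
Q^*(Y,\Omega)=\sum_{2k+j\le q}\frac{(-1)^{k+j}}{2^kk!\,j!}\,(\nabla_A'\Omega\nabla_A)^k(\nabla_A'\Omega\nabla_Y)^jQ(A;Y,\Omega)\Big|_{A=Y}.\tag{3.1}
$$

**Lemma 3.2.** *Let Assumption 2.1 hold, let $n>q$ and write $s=s_p(\hat M)$. In every sample,*

$$
|JL-Q^*(\hat M,\hat\Omega)|\le\frac{C\hat m(1+s)^2}{\sqrt n},\qquad
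|JL|\le C\hat m(1+s)^2,\qquad
JL\ge cs^2-C\hat m^2 .
$$

The first inequality gives the weak-instrument limit of $JL$ in one unit, namely $Q^*(M+\Psi,\Omega)$ with $\operatorname{vec}\Psi\sim N(0,\Omega)$. This distribution is non-standard, but pooling needs only control of its moments. Let

$$
\Lambda(M)=s_p(M)^2\prod_{j=1}^{k_x}\min\{1,s_j(M)^2\}.
$$

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold. Then, in each unit:*

*(a) $c\Lambda(M)\le\mathbb E[JL]\le C\Lambda(M)$. In particular, $\mathbb E[JL]=0$ under the null and $\mathbb E[JL]>0$ whenever $d>0$.*

*(b) $\mathbb E[JL^4]\le C(1+d)^8$, and $JL\ge cd^2-R$ for a random variable $R\ge0$ with $\mathbb E[R^2]\le C$.*

*(c) If $d=0$ and $\Omega\succeq I/\Gamma$, then $\operatorname{Var}(JL)\ge c$.*

### 3.1 Overidentification testing

**Theorem 3.4.** *Let Assumptions 2.1–2.3 hold and let $N\to\infty$.*

*(a) Under $\mathbb H_0$, $\limsup\mathbb P(PJ>c_\alpha)\le\alpha$. If also $\Omega_g\succeq I/\Gamma$ for all $g$, then $PJ\overset d\to N(0,1)$.*

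*(b) If $N^{-1/2}\sum_g\Lambda(M_g)\to\infty$, then $\mathbb P(PJ>c_\alpha)\to1$.*

The theorem holds along every sequence of distributions satisfying the assumptions, so size control is uniform. Sample sizes may be bounded or divergent, and strong, weak and unidentified units may be mixed. Part (b) applies whenever $\min_gd_g$ stays away from zero, including at the fixed full-rank values of $M_g$ missed in Proposition 2.4.

To state the main result, take $\mu_1\ge\dots\ge\mu_{k_x}\ge0$ and $\rho>0$, all possibly depending on $N$. For given sample sizes, consider the distributions that satisfy Assumptions 2.1–2.3 and

$$
s_j(M_g)\ge\mu_j\quad\text{for all } g\text{ and } j\le k_x .
$$

Let $\mathcal N(\mu)$ contain those satisfying $\mathbb H_0$, and let $\mathcal A(\mu,\rho)$ contain those with $N^{-1}\sum_gd_g^2\ge\rho^2$. Put $c_0=16^{-p}p^{-2}$ and

$$
\Delta_N=\sqrt N\,\rho^2\prod_{j=1}^{k_x}\min\{1,\mu_j^2+\rho^2\}.
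$$

**Theorem 3.5.**

*(a) If $\Delta_N\to\infty$, the power of the $PJ$-test tends to one uniformly over $\mathcal A(\mu,\rho)$.*

*(b) Suppose $\Delta_N\to0$ and $\mu_1^2\le c_0\min_gn_g$. Every sequence of tests $\varphi_N$ with $\limsup\sup_{\mathcal N(\mu)}\mathbb E\varphi_N\le\alpha$ satisfies*
$$
\limsup_{N\to\infty}\ \inf_{\mathcal A(\mu,\rho)}\mathbb E\varphi_N\le\alpha .
$$

*(c) Replace $n_g\ge q$ in Assumption 2.2 by $n_g\le2k_x+1$ for all $g$. For every $N$, every level-$\alpha$ test of $\mathbb H_0$ then has power at most $\alpha$ at some alternative with $d_g^2=c_0$ in all units.*

The tests in (b) may use knowledge of $\mu$ and $\rho$, whereas $PJ$ uses neither. Parts (a) and (c) show that $2k_x+2$ observations per unit are necessary and sufficient for uniform consistency against fixed violations. With a single regressor, the number is four.

**Corollary 3.6.** *Let Assumptions 2.1–2.3 hold with $\mu_1^2\le c_0\min_gn_g$. The detection boundary for $\rho^2$ is of order $N^{-1/2}$ if $\mu_{k_x}$ is bounded away from zero, and of order $N^{-1/(2k_x+2)}$ if $\mu=0$. For $k_x=1$ it is of order*

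$$
\begin{cases}
N^{-1/2}, & \mu_1^2\ge1,\\
N^{-1/2}/\mu_1^2, & N^{-1/4}\le\mu_1^2\le1,\\
N^{-1/4}, & \mu_1^2\le N^{-1/4}.
\end{cases}
$$

This follows by solving $\Delta_N\asymp1$. The first regime includes Staiger-Stock sequences with uniformly full-rank local first stages. No $\beta_g$ is consistently estimable there, yet violations are detected at the strong-instrument rate.

### 3.2 Strong instruments

With strong instruments, the test is optimal in its constant as well as its rate. Let $\psi$ be the last right singular vector of $M$. Let $U_2$ be an orthonormal basis for the complement of the first $k_x$ left singular vectors. Define

$$
\Omega_\psi=\operatorname{Var}(z_iw_i'\psi),\qquad
L(A)=(U_2'\Omega_\psi U_2)^{-1/2}U_2'A\psi,\qquad
\lambda=\|L(M)\|^2 .
$$

For a fixed full-rank first stage, $\|L(\hat M)\|^2$ is the usual first-order representation of $J$ and $KP$, and $\lambda$ is their noncentrality parameter.

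**Assumption 3.7.** $\min_gn_g\to\infty$, $\min_gs_{k_x}(M_g)\to\infty$ and $\max_gd_g=O(1)$. Further, $\Omega_{\psi,g}\succeq I/\Gamma$ for all $g$, and $\gamma\ge\Gamma$.

**Theorem 3.8.** *Let Assumptions 2.1–2.3 and 3.7 hold.*

*(a) Along any sequence of units, $JL+\nu=\|L(\hat M)\|^2+o_p(1)$.*

*(b) If $\max_gd_g\to0$ and $\sum_g\lambda_g/\sqrt{2\nu N}\to\theta<\infty$, then $PJ\overset d\to N(\theta,1)$.*

*(c) For each $\theta>0$ there is a family of alternatives satisfying the conditions of (b) over which no test of asymptotic level $\alpha$ has limiting minimum power above $\Phi(\theta-c_\alpha)$.*

Sample sizes and instrument strength may diverge arbitrarily slowly relative to $N$.

### 3.3 Serial dependence and computation

Suppose each unit is a strictly stationary time series. Take $K>q$ blocks of length $b_g$, separated by gaps of $\ell$ observations. Compute (2.1) from the $K$ block sums $b_g^{-1/2}\sum_tz_{gt}w_{gt}'$ in place of the $D_{gi}$.

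**Corollary 3.9.** *Let Assumption 2.1 hold, and let the units be independent with absolute regularity ($\beta$-mixing) coefficients at most $\bar\beta(\cdot)$. Suppose the block sums satisfy the moment bound of Assumption 2.3 and $NK\bar\beta(\ell)\to0$. Then Theorems 3.4 and 3.5(a) hold with $M_g=\sqrt{Kb_g}\,\mathbb E[z_{gt}w_{gt}']$.*

With geometric mixing and fixed $K$, gaps of order $\log N$ suffice. Blocking also helps with i.i.d. data, where no gaps are needed. It reduces the sum in (2.1) to at most $K^q$ terms without changing the detection rate.

## 4 Conclusion

Under weak instruments, a small number of $KP$ rejections across many regressions need not indicate that the overidentifying restrictions hold. Under our sampling and moment assumptions, the pooled leave-out test controls size and detects violations at the best possible rate, whatever the heteroskedasticity.

The results are asymptotic in the number of independent units. Under weak instruments, optimality is established for the rate only. We have not studied the accuracy of the normal approximation for small $N$, and we draw no conclusion about the data of Yogo (2004). The exact centring holds unit by unit, so it offers a starting point for allowing dependence across countries.

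# Appendix

## A Proof for Section 2

**Proof of Proposition 2.4.** (a) Let $F$ be the $\chi^2(\nu)$ distribution function. By independence and monotonicity, it suffices to show that $\mathbb P_M(KP^*\le t)\ge F(t)$ for all $t$ when $\|M\|$ is small.

If $\|M\|\le1$, then $p\,KP^*\le(1+\|\Psi\|)^2$. Since $p\ge2$, the inequality holds for all $t$ above some $t_0$.

At $M=0$, regress the first column of $\Psi$ on the others, with coefficient $b$ and residual $e$. Then $\|e\|^2\sim\chi^2(\nu)$ is independent of $b$, and $KP^*\le\|e\|^2/(1+\|b\|^2)$. Hence, for some $\delta>0$ and all $t\le t_0$,

$$
\mathbb P_0(KP^*\le t)\ge F(t)+\mathbb P(\|b\|\ge1)\{F(2t)-F(t)\}\ge(1+\delta)F(t).
$$

The event is symmetric under a change of sign, so

$$
\mathbb P_M(KP^*\le t)=e^{-\|M\|^2/2}\,\mathbb E\big[\cosh(\operatorname{tr}M'\Psi)\,1\{s_p(\Psi)^2\le t\}\big]\ge e^{-\|M\|^2/2}(1+\delta)F(t).
$$

Take $\epsilon^2=\min\{1,2\log(1+\delta)\}$.

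(b) With $H=(M+\Psi)'(M+\Psi)$, we have $2KP^*=\operatorname{tr}H-\|G(H)\|$, where $G(H)=(H_{11}-H_{22},\,2H_{12})$. The map $G$ is linear and $G(M'M)=0$. Averaging over $\pm\Psi$ therefore gives $\mathbb E\|G(H)\|\ge\mathbb E\|G(\Psi'\Psi)\|$.

The vector $G(\Psi'\Psi)$ is rotation invariant, so its mean length is $\pi\,\mathbb E|(\Psi'\Psi)_{12}|=3\pi/2$. Thus $\mathbb E[KP^*]\le4+d^2-3\pi/4<3$, and the law of large numbers completes the proof. ∎

## B Proofs for Section 3

We repeatedly use Weyl's inequality $|s_j(A)-s_j(Y)|\le\|A-Y\|$ and its consequence

$$
\omega(A)/\omega(Y)\le(1+\|A-Y\|)^{k_x}.\tag{B.1}
$$

**Proof of Lemma 3.1.** The matrix $\Sigma$ ranges over a compact set of positive definite matrices. The eigenvalues of $Y'\Sigma^{-1}Y+\tau I$ are therefore comparable to $\{1+s_j(Y)\}^2$, and $h\asymp\omega(Y)^2$. Likewise $\det(A'\Sigma^{-1}A)\asymp\det(A'A)$. This proves (a).

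Say that a function of $(Y,\Omega)$ has *order $a$* if it and each of its derivatives are bounded by $C\omega(Y)^a$. Orders add under multiplication. If $f$ has order $a$ and $f\ge c\omega^a$, then $1/f$ has order $-a$.

An $l\times l$ minor of a matrix is bounded by the product of its $l$ largest singular values. Its derivatives are smaller minors, up to sign, or zero. Hence the $k_x\times k_x$ minors of $[Y'\ \ \sqrt\tau I_p]'$ have order 1.

By the Cauchy-Binet formula, the entries of $\operatorname{adj}(Y'Y+\tau I)$ have order 2, and its trace is at least $c\omega^2$. So $B$ has order 0. Because $\zeta$ has compact support, $\Sigma$ and $\Sigma^{-1}$ also have order 0. A second use of Cauchy-Binet shows that $h$ has order 2.

It follows that $Q$ is a quadratic form in the $p\times p$ minors of $A$, with coefficients of order $-2$. These minors are bounded by $s_p(A)\omega(A)$, and their derivatives by $\omega(A)$. Now (B.1) gives (b). ∎

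**Proof of Lemma 3.2.** Write $\mathbb E_*$ for the average over tuples $S$. The summand in (2.1) is multilinear in $\sqrt nD_{i_1},\dots,\sqrt nD_{i_q}$, and it equals $Q(A;\hat M_S,\hat\Omega_S)$ when all these arguments equal $A$. Averaging over the orderings of $S$ turns it into the symmetric multilinear form of $Q$. Substituting $\sqrt nD_i=\hat M+\sqrt ne_i$ gives

$$
JL=\sum_{r=0}^qT_r,\qquad
T_r=\frac{n^{r/2}}{r!}\,\mathbb E_*\nabla_A^rQ(\hat M;\hat M_S,\hat\Omega_S)[e_{i_1},\dots,e_{i_r}].
$$

The leave-out increments are

$$
\hat M_S-\hat M=-\frac{\sqrt n}{n-q}\sum_le_{i_l},\qquad
\hat\Omega_S-\hat\Omega=\frac{\sum_l(\hat\Omega-e_{i_l}e_{i_l}')}{n-q}-\frac{\sum_{l,l'}e_{i_l}e_{i_{l'}}'}{(n-q)^2}.\tag{B.2}
$$

Note that $n/(n-q)\le q+1$. Put $\eta_0=(1+s)^2$, and $\eta_r=1+s$ for $r\ge1$.

*Taylor remainder.* Expand $\nabla_A^rQ$ to degree $r$ in the increments (B.2). By Lemma 3.1(b), the remainder contributes at most $Cn^{-1/2}\eta_r\hat m$ to $T_r$. To see this, count $\hat\Omega$ as degree two in the $e_i$. The bound on the remainder then has total degree at most $r+2(r+1)+2k_x\le4q$, so Hölder's inequality applies.

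*Taylor polynomial.* Each term contains a product $\prod_{l=1}^qf_l(i_l)$. Inclusion-exclusion over the partitions $\pi$ of $\{1,\dots,q\}$ gives

$$
\sum_S\prod_lf_l(i_l)=\sum_\pi\prod_{I\in\pi}\Big\{(-1)^{|I|-1}(|I|-1)!\sum_{i=1}^n\prod_{l\in I}f_l(i)\Big\}.\tag{B.3}
$$

Suppose the term has $j$, $j_2$ and $j_3$ factors from the three sums in (B.2). Let $a$ be the number of labels $l\le r$ that appear in none of these factors, so that $a\ge r-j-j_2-2j_3$.

For each such label, $f_l(i)$ is a coordinate of $e_i$ and sums to zero. A partition contributes only if none of these labels is a singleton, in which case it has at most $q-a/2$ blocks. Equality requires these labels to be paired with each other and all other labels to be singletons. The term's contribution to $T_r$ is therefore at most

$$
C\eta_r\hat m\,n^{(r-a-j)/2-j_2-2j_3}\le C\eta_r\hat m\,n^{-j_2/2-j_3}.
$$

Up to $O(n^{-1/2}\eta_r\hat m)$, a contribution survives only if $j_2=j_3=0$, the $j$ factors carry distinct labels in $\{1,\dots,r\}$, and the other $a=2k=r-j$ labels in that set are paired. Each of the $j$ factors then yields $-\nabla_A'\hat\Omega\nabla_Y$. By (B.3), each pair yields $-\nabla_A'\hat\Omega\nabla_A$. The total coefficient is

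$$
\frac1{r!\,j!}\cdot\frac{r!}{(2k)!}\cdot\frac{(2k)!}{2^kk!}=\frac1{2^kk!\,j!}.
$$

Thus $T_r$ equals the terms of (3.1) with $2k+j=r$, up to $Cn^{-1/2}\eta_r\hat m$. In particular $|T_r|\le C\eta_r\hat m$. This proves the first two inequalities.

*Lower bound.* Put $t=\|\hat M_S-\hat M\|$. Lemma 3.1(a) gives

$$
Q(\hat M;\hat M_S,\hat\Omega_S)\ge cs^2\Big(\frac s{1+s+t}\Big)^{2k_x}\ge c\,4^{-k_x}\{s^2-(1+t)^2\}.
$$

Hence $JL\ge cs^2-C\hat m(1+s)$. Since $C\hat ms\le cs^2/2+C^2\hat m^2/(2c)$ and $\hat m\ge1$, the third inequality follows. ∎

**Proof of Theorem 3.3.** (a) The $q$ columns of $A_S$ and $\tilde A_S$ are independent of each other and of $(\hat M_S,\hat\Omega_S)$. Their means are the corresponding columns of $M$. By multilinearity,

$$
\mathbb E[JL]=\mathbb E\,Q(M;\hat M_S,\hat\Omega_S).\tag{B.4}
$$

For $n>q$, Rosenthal's inequality gives $\mathbb E\|\hat M_S-M\|^\kappa\le C$. For $n=q$ the same holds because $\|M\|\le C$. By Lemma 3.1(a) and (B.1), used in both directions, (B.4) is comparable to $\det(M'M)/\omega(M)^2$. This is comparable to $\Lambda(M)$.

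(b) Let $n>q$. The $L^{\kappa/(4q)}$ norm of $\hat m$ and the $L^\kappa$ norm of $\hat M-M$ are bounded. The fourth-moment bound follows from Lemma 3.2 and Hölder's inequality. Since $s^2\ge d^2/2-\|\hat M-M\|^2$, we may take $R=C(\hat m^2+\|\hat M-M\|^2)$.

If $n=q$, each summand is a bounded multilinear form in independent matrices with bounded fourth moments, and $d\le C$. Take $R=cd^2+|JL|$.

(c) Let $\xi=\operatorname{vec}(D_i-\mathbb ED_i)$ and $\bar\xi=\xi\,1\{\|\xi\|\le C_1\}$. Choose the constant $C_1$ large enough that $\mathbb E[\xi\bar\xi']\succeq I/(2\Gamma)$. Tilt the law of each observation by the density $1+a'(\bar\xi-\mathbb E\bar\xi)/\sqrt n$. This shifts $\operatorname{vec}M$ by $\mathbb E[\xi\bar\xi']a$.

Choose $a$ so that the shift keeps the singular vectors and adds $\delta$ to every singular value. Then $\|a\|\le2\Gamma\sqrt p\,\delta$, and for a small constant $\delta$ the density lies in $[1/2,3/2]$. The tilted law satisfies Assumption 2.3 with a larger constant. By (a), the mean of $JL$ under it is at least $c\delta^{2p}$.

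The likelihood ratio of the sample has second moment at most $(1+\Gamma\|a\|^2/n)^n\le C$. By the Cauchy-Schwarz inequality, $\mathbb E[JL^2]\ge c$ under the original law, where $\mathbb E[JL]=0$. ∎

**Proof of Theorem 3.4.** (a) Let $V_N=\sum_g\mathbb E[JL_g^2]$. Fourth moments are bounded, so truncation changes each second moment by $O(N^{-1/2})$. Chebyshev's inequality gives

$$
\sum_g\min\{JL_g^2,\sqrt N\}=V_N+O_p(\sqrt N).\tag{B.5}
$$

Pass to a subsequence along which $V_N/(N^{2/3}+V_N)\to\sigma^2\in[0,1]$. If $\sigma=0$, then $PJ\overset p\to0$. Otherwise $N/V_N^2\to0$, and Lyapunov's theorem gives $PJ\overset d\to N(0,\sigma^2)$. In both cases the limiting rejection probability is at most $\alpha$. If $\Omega_g\succeq I/\Gamma$ for all $g$, Theorem 3.3(c) gives $\sigma=1$.

(b) Put $\Lambda_N=\sum_g\Lambda(M_g)$. For units with $d_g$ above a large constant, replace $JL_g$ by its lower bound $cd_g^2-R_g$. Every summand then has mean at least $c\Lambda(M_g)$ and variance at most $C$. So the numerator of $PJ$ is at least $c\Lambda_N-O_p(\sqrt N)$.

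Since $\Lambda(M_g)=d_g^2$ when $d_g\ge1$,

$$
\mathbb E\min\{JL_g^2,\sqrt N\}\le\min\{C(1+d_g)^4,\sqrt N\}\le C\{1+N^{1/4}\Lambda(M_g)\}.
$$

The squared denominator is thus $O_p(N+N^{1/4}\Lambda_N)=o_p(\Lambda_N^2)$, and $PJ\overset p\to\infty$. ∎

**Proof of Theorem 3.5.** (a) Let $r(x)=\prod_j\min\{1,\mu_j^2+x\}$, which is non-decreasing. Since $s_j(M_g)^2\ge(\mu_j^2+d_g^2)/2$,

$$
2^{k_x}\Lambda(M_g)\ge d_g^2\,r(d_g^2)\ge(d_g^2-\rho^2/2)\,r(\rho^2/2).
$$

Summing gives $N^{-1/2}\sum_g\Lambda(M_g)\ge c\Delta_N$, and Theorem 3.4(b) applies.

(b) Since $\Delta_N\to0$ forces $\rho\to0$, we may assume $\rho^2\le c_0$. For each unit we construct a null mixture and an alternative mixture that are close to each other.

*Step 1: a submodel.* Let $l$ be the number of $j$ with $\mu_j\le1$. Let $\tilde w$ consist of $y$ and the last $l$ regressors, and let $\tilde z$ consist of the last $l+1$ instruments. For an $(l+1)\times(l+1)$ matrix $A$ with $s_1(A)^2\le n/(4p^2)$, let $\tilde z$ and $\tilde w$ be sign vectors with joint probabilities

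$$
4^{-(l+1)}\big(1+\tilde z'A\tilde w/\sqrt n\big).
$$

These are positive because $|\tilde z'A\tilde w|\le\sqrt n/2$. Let the other instruments be independent fair signs. For $j\le k_x-l$, put $x_j=\mu_jz_j/\sqrt n+v_j$, where the $v_j$ are further independent fair signs.

All variables are bounded by 2, so Assumption 2.3 holds. The singular values of $M$ are $\mu_1,\dots,\mu_{k_x-l}$ together with those of $A$.

*Step 2: two spectra.* Define

$$
b_j=4^{2l-j+1}(\mu_{k_x-l+j}^2+\rho^2)\quad(j\le l),\qquad
f(x)=x\prod_{j=1}^l(b_j-x),\qquad t^*=f(\rho^2).
$$

For complex $t$, let $a(t)$ be the $l+1$ roots of $f(x)=t$. Their first $l$ elementary symmetric functions do not depend on $t$, and their product is $t$. Clearly $a(0)=(b_1,\dots,b_l,0)$.

We claim that $a(t^*)$ is real with smallest element $\rho^2$. This is immediate for $l=0$. Otherwise put $\xi_0=2b_1$ and $\xi_j=b_j/2$. Since $b_j\ge4b_{j+1}$, the values $f(\xi_j)$ alternate in sign, and $|b_i-\xi_j|\ge b_i/2$ for all $i$ and $j$. Hence

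$$
|f(\xi_j)|\ge2^{-l-1}b_l\prod_ib_i>\rho^2\prod_ib_i\ge t^*>0 .
$$

So $f-t^*$ has a root in each interval $(\xi_j,\xi_{j-1})$. Its remaining root is $\rho^2<\xi_l$.

In both spectra, the $j$th root is at least $\mu_{k_x-l+j}^2$ for $j\le l$. All roots are at most $4\cdot16^lc_0n\le n/(4p^2)$. Also $t^*\le C\Delta_N/\sqrt N$.

*Step 3: the mixtures.* Draw $A=O_1\operatorname{diag}\big(\sqrt{a(t)}\big)O_2$, where $O_1$ and $O_2$ are independent Haar orthogonal matrices, independently across units.

For $t=0$, the kernel vector of $A$ almost surely has a non-zero coordinate on $y$. The resulting distribution then lies in $\mathcal N(\mu)$. For $t=t^*$, every $d_g$ equals $\rho$, and the distribution lies in $\mathcal A(\mu,\rho)$.

Relative to $A=0$, the mixture likelihood of one unit is

$$
\mathcal L(t)=\mathbb E_{O_1,O_2}\prod_{i=1}^n\big(1+\tilde z_i'A\tilde w_i/\sqrt n\big).
$$

This is a polynomial of degree at most $n$ in the $\sqrt{a_j}$, invariant under their permutations and sign changes. It is therefore a symmetric polynomial of degree at most $n/2$ in the $a_j$. By Step 2, it is a polynomial in $t$.

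*Step 4: their distance.* For complex $|t|\le1$, the roots $a(t)$ are bounded by a constant, because the $b_j$ are. For complex $A$, with expectation taken under $A=0$,

$$
\mathbb E_0\Big|\prod_i\big(1+\tilde z_i'A\tilde w_i/\sqrt n\big)\Big|^2=(1+\|A\|^2/n)^n\le e^{\|A\|^2}.
$$

Thus $\mathbb E_0|\mathcal L(t)|^2\le C$ on the unit disc, uniformly in $n$. Write $\mathcal L(t)=\sum_k\mathcal L_kt^k$. Parseval's identity on the unit circle gives $\sum_k\mathbb E_0|\mathcal L_k|^2\le C$, so

$$
\mathbb E_0|\mathcal L(t)-\mathcal L(0)|^2\le C|t|^2\qquad\text{for }|t|\le1/2 .
$$

Jensen's inequality and the symmetry $A\mapsto-A$ also give

$$
\log\mathcal L(0)\ge\tfrac12\sum_i\mathbb E_{O_1,O_2}\log\{1-(\tilde z_i'A\tilde w_i)^2/n\}\ge-C .
$$

The $\chi^2$ divergence of the alternative mixture from the null mixture is therefore at most $Ct^{*2}$ in each unit. Across all units it is at most $\exp(C\Delta_N^2)-1\to0$. The average rejection probabilities of any test under the two mixtures thus differ by $o(1)$, which proves (b).

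(c) Use Steps 1–3 with $\mu=0$, $l=k_x$ and $\rho^2=c_0$. If $n\le2k_x+1$, then $\mathcal L$ has degree at most $k_x$ in the $a_j$. It depends only on their first $k_x$ elementary symmetric functions, so $\mathcal L(t^*)=\mathcal L(0)$. The two mixtures coincide for every $N$. ∎

**Proof of Theorem 3.8.** (a) Pass to a subsequence along which $\Omega$, $d$, $U_2$ and the singular vectors of $M$ converge. Let $U_1$, $P_1$ and the diagonal matrix $S_1$ hold the first $k_x$ left singular vectors, right singular vectors and singular values. Take bounded sequences of matrices $E$ and $E'$, and any $\tilde\Omega=\Omega+o(1)$.

We have $s_{k_x}(M+E')\to\infty$, while $(M+E')\psi$ is bounded. So $B(M+E')=\psi\psi'+o(1)$, and hence $\Sigma(M+E',\tilde\Omega)=\Omega_\psi+o(1)$. Also $(M+E)P_1S_1^{-1}=U_1+o(1)$, and likewise for $E'$.

In the basis $[P_1\ \psi]$, the principal minor that omits $\psi$ dominates $h$. Therefore

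$$
h(M+E',\tilde\Omega)=\det(S_1)^2\{\det(U_1'\Omega_\psi^{-1}U_1)+o(1)\}.
$$

The factor $\det(S_1)^2$ comes out of the numerator of $Q$ in the same way. For any vector $e$, the Schur complement formula gives

$$
\det\big([U_1\ e]'\Omega_\psi^{-1}[U_1\ e]\big)=\det(U_1'\Omega_\psi^{-1}U_1)\;e'U_2(U_2'\Omega_\psi U_2)^{-1}U_2'e .
$$

Taking $e=(M+E)\psi$, we obtain

$$
Q(M+E;M+E',\tilde\Omega)=\|L(M+E)\|^2+o(1).\tag{B.6}
$$

If $E=0$ and $d>0$, we may first divide the last column by $d$. Since $\lambda/d^2\in[1/\Gamma,\Gamma]$, this gives

$$
Q(M;M+E',\tilde\Omega)=\lambda\{1+o(1)\}.\tag{B.7}
$$

By Lemma 3.1(b) and the Arzelà-Ascoli theorem, (B.6) also holds after any number of differentiations in $(E,E')$. The limit is quadratic in $E$ and does not involve $E'$. As a matrix acting on vectorisations, $L$ satisfies $L\Omega L'=I_\nu$. So (3.1) yields

$$
Q^*(M+E,\tilde\Omega)=\|L(M+E)\|^2-\nu+o(1).
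$$

Finally, $\hat M-M=O_p(1)$, $\hat\Omega-\Omega=o_p(1)$ and $\hat m=O_p(1)$. Lemma 3.2 then proves (a).

(b) By Lemma 3.1(a) and (B.1), $Q(M;\hat M_S,\hat\Omega_S)\le C\lambda(1+\|\hat M_S-M\|)^{2k_x}$, and the last factor is uniformly integrable. Thus (B.4) and (B.7) give $\mathbb E[JL_g]=\lambda_g\{1+o(1)\}$.

By (a) and the central limit theorem, $JL_g+\nu\overset d\to\chi^2(\nu)$. Bounded fourth moments then give $\mathbb E[JL_g^2]\to2\nu$. Both moment statements hold along every sequence of units, and hence uniformly in $g$. Lyapunov's theorem and (B.5) give $PJ\overset d\to N(\theta,1)$.

(c) We use the random-sign argument of Ingster and Suslina (2003). Let $y$, $z_1,\dots,z_{k_x}$ and $v_1,\dots,v_{k_x}$ be independent fair signs, and put $x_j=z_j+v_j$. For $j\le\nu$, let $z_{k_x+j}=y\varepsilon_j$. Here the $\varepsilon_j$ are further independent signs with means $\pm\rho/\sqrt{\nu n_g}$, and $\rho^2=\theta\sqrt{2\nu/N}$.

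For every choice of the signs of these means, $d_g=\rho$ and $\lambda_g=\rho^2\{1+o(1)\}$. So the conditions of (b) hold. Setting $\rho=0$ gives a null distribution.

Average uniformly over the $N\nu$ choices of sign. The likelihood ratio is then a product of independent factors of the form

$$
1+\frac{\rho^2}{\nu n_g}\sum_{i<i'}\varepsilon_{gji}\varepsilon_{gji'}+r_{gj},
\qquad\mathbb E_0r_{gj}=0,\quad\mathbb E_0r_{gj}^2=O(\rho^8).
$$

The quadratic terms have variances summing to $\theta^2+o(1)$, and each has fourth moment $O(\rho^8)$. Expanding the logarithm and applying Lyapunov's theorem shows that the log likelihood ratio converges to $N(-\theta^2/2,\theta^2)$ under the null. By the Neyman-Pearson lemma and Le Cam's third lemma, the limiting average power is at most $\Phi(\theta-c_\alpha)$. The same bound therefore holds for the minimum power. ∎

**Proof of Corollary 3.9.** Apply the definition of absolute regularity at each of the $K-1$ gaps. The joint law of one unit's block sums is then within total variation distance $(K-1)\bar\beta(\ell)$ of the product of its marginals. These marginals are identical by stationarity. Across all units the distance is at most $NK\bar\beta(\ell)\to0$. Theorems 3.4 and 3.5(a) apply to the product law with sample size $K$, and their conclusions carry over. ∎
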